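# The EM Algorithm for Normal Mixtures in Mean and Variance: Consistency and Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consistency theory for normal mixtures with unequal variances concerns the global maximum of a penalized likelihood, but the reported estimate comes from a run of the EM algorithm. We study the run itself, with or without a penalty, for a fixed number of components whose weights, means and covariance matrices are all free. In any dimension, the iterates are strongly consistent from every initial value when the true distribution is normal. For a general finite normal mixture, possibly overfitted, they are strongly consistent from a Kullback–Leibler neighborhood of the truth. For sufficiently separated mixtures, with weights and covariances in fixed ranges, it is enough to start each fitted component near a true one and omit none. We then show that, on the line, the collapse of variances persists in large samples. There are four-component mixtures for which the unpenalized algorithm, started at random with means uniform over the data range, drives a standard deviation down to order $(\log n)/n$ with probability tending to one. This holds for any fixed number $p\ge2$ of fitted components. With the invariant penalty of Chen, Tan and Zhang (2008), the algorithm instead converges to a single normal distribution.

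*Key words and phrases:* Degeneracy, EM algorithm, global convergence, overfitted mixture, penalized likelihood.

**1. Introduction.** Finite normal mixtures are the standard model for a population made up of unobserved groups. Let $\phi(x;\theta,\Sigma)$ be the normal density on $\mathbb R^d$ and $\phi$ the standard one. For a parameter $G=(\pi_j,\theta_j,\Sigma_j)_{j\le p}$, write
$$g_j=\pi_j\phi(\cdot;\theta_j,\Sigma_j),\qquad f_G=\sum_{j=1}^p g_j,\qquad w_j=g_j/f_G .$$
Let $X_1,\dots,X_n$ be a random sample from $P_0$, with density $f_0=\sum_{l=1}^{p_0}\alpha_l\psi_l$. Here $\alpha_l>0$ and the $\psi_l$ are distinct normal densities with means $\mu_l$. The empirical distribution is $P_n$. Both $p$ and $d$ are fixed.

The likelihood is unbounded (Kiefer and Wolfowitz, 1956). Building on Ciuperca, Ridolfi and Idier (2003), Chen, Tan and Zhang (2008) added a penalty such as $-a_n\sum_j(S_n/\sigma_j^2+\log\sigma_j^2)$. For $d=1$ and $p\ge p_0$, they proved strong consistency of any estimator whose penalized log-likelihood falls short of that of the truth by at most a constant. Chen and Tan (2009) considered $d>1$. The estimator is computed by iterating the EM map $G'=M_nG$:
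$$\pi_j'=P_nw_j,\quad \theta_j'=\frac{P_n(w_jx)}{\pi_j'},\quad \Sigma_j'=\frac{nP_n\{w_j(x-\theta_j')(x-\theta_j')^T\}+2a_nS_n}{n\pi_j'+2a_n}.\tag{1.1}$$
Ordinary EM has $a_n=0$. The invariant penalty P0 of Chen, Tan and Zhang has $a_n=1/n$, with $S_n$ the variance of the observations between the quartiles.

Their theorem does not say whether EM finds such an estimator, and their simulations with $p=p_0$ start at the truth. They also count the unpenalized runs that degenerate, and the counts fall quickly with $n$. This leaves two questions. From which initial values is the output of EM consistent? Is the collapse of a variance only a small-sample accident?

General results give convergence to stationary points or local convergence (Wu, 1983; Redner and Walker, 1984; Balakrishnan, Wainwright and Yu, 2017). Global results mostly take the covariances as known. They cover two symmetric components (Xu, Hsu and Maleki, 2016; Daskalakis, Tzamos and Zampetakis, 2017), and overfitted gradient EM for a normal or well-separated truth (Xu, Fazel and Du, 2024; Zhou et al., 2025). Jin et al. (2016) found bad local maxima with fixed weights and covariances. A recent preprint (arXiv:2612.34252) proves global convergence of population EM on the line with free weights. For unknown variances, Dasgupta and Schulman (2007) analyze two rounds with pruning for separated spherical components, and Dwivedi et al. (2020) treat a symmetric fit with a common variance. Biernacki and Chrétien (2003) and Ingrassia and Rocci (2011) describe degeneracy for a fixed sample, once the algorithm is close to it.

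In this paper we analyze (1.1) with no constraint on the parameters. We show that no fixed point of population EM is worse than the best single normal in Fisher divergence. This gives strong consistency from every initial value when $p_0=1$. For all $p\ge p_0$, we show that a Kullback–Leibler neighborhood of $f_0$ contains no false fixed point. Together, these facts handle sufficiently separated mixtures from suitable initial values.

For $d=1$, we then identify a mechanism of failure. If the ratio of $f_0$ to its best normal fit has a nondegenerate local maximum below one, a small component placed there loses its weight and its variance together. This happens for some mixtures of every order $p_0\ge3$, from an open set of initial values that does not depend on $n$. For some mixtures of every order $p_0\ge4$, it happens with probability tending to one from random initial values spread over the data range. We prove collapse down to standard deviation $O(n^{-1}\log n)$. We do not prove that the variance then tends to exactly zero.

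Section 2 contains three technical lemmas. Section 3 proves consistency, Section 4 proves collapse and gives an example, and Section 5 concludes.

**2. Technical Lemmas.** Let $\Gamma$ be the set of all $G$ with $\pi_j\ge0$, $\sum\pi_j=1$ and $\Sigma_j$ positive definite. Components of weight zero are ignored, and we use the metric $\rho(G,G')=\sum_j\|g_j-g_j'\|_1$. Convergence thus means that the weights converge, and so do the parameters of the components with positive limiting weight.

Let $M$ be the map (1.1) with $P_0$ in place of $P_n$ and $a_n=0$, and let $K(G)=P_0\log(f_0/f_G)$. Let $\Gamma_0$ be the set of all values of this population update when the $w_j$ are arbitrary measurable nonnegative functions with sum one. Then $M\Gamma\subset\Gamma_0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Lemma 1.** *The set $\Gamma_0$ is compact, $M$ and $K$ are continuous on $\Gamma$, and $K(MG)<K(G)$ unless $MG=G$. If $a_n=o(n)$ and $S_n$ is almost surely bounded, then $\sup_G\rho(M_nG,MG)\to0$ almost surely.*

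*Proof.* By weak-star compactness, the possible moments $(P_0w_j,P_0w_jx,P_0w_jxx^T)_{j\le p}$ form a compact set. If $P_0w_j>0$, the corresponding covariance is positive definite. Hence the map from moments to $\Gamma$ is continuous at every point of this set, and $\Gamma_0$ is compact.

Let $G_k\to G$. The functions $w_j$ and $\log f_{G_k}$ then converge in $P_0$-probability, so $MG_k\to MG$ by dominated convergence. A component with positive limiting weight gives $\log f_{G_k}\ge-C(1+|x|^2)$. Also $P_0f_{G_k}\le\sup f_0$. Thus $\log f_{G_k}$ is uniformly integrable, and $K$ is continuous.

For $G'=MG$, Jensen's inequality and the matching of moments give
$$K(G)-K(G')\ge\sum_jP_0\{w_j\log(g_j'/g_j)\}=\sum_j\int g_j'\log(g_j'/g_j).$$
The last sum is positive unless $G'=G$.

Finally, $w_j=\{1+\sum_{k\ne j}(1/\tau_k-1)\}^{-1}$, where $\tau_k=g_j/(g_j+g_k)$ is the logistic function of a quadratic. The $\tau_k$ form a VC-subgraph class, and $0\le\partial w_j/\partial\tau_k=(w_j/\tau_k)^2\le1$. The covering numbers of the class of all $w_j$ are therefore bounded uniformly over probability measures. So the sample moments converge almost surely, uniformly in $G$ (van der Vaart and Wellner, 1996, Theorems 2.4.3 and 2.6.7). The continuity established in the first paragraph completes the proof. □

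The next lemma describes several components merging into one. Put $\|F\|^2=\int F^2/\phi(x;0,\tfrac34I)\,dx$. For $y=(c_j,\theta_j,V_j)_j$, let
$$F(y)=\sum_jc_j\phi(\cdot;\theta_j,I+V_j)-\phi .$$
Let $T(y)$ be the span of the functions $Q\phi(\cdot;\theta_j,I+V_j)$, where $Q$ is a polynomial of degree at most two.

**Lemma 2.** *There is an integer $k_0$ with the following property. Suppose $y\to y^*=(c^*,0,0)$, where $\sum c_j^*=1$. Then the distances from $F(y)$ to $T(y)$ and to $\{Q\phi:\deg Q\le k_0\}$ are both $o(\|F(y)\|)$.*

*Proof.* Let $m_\gamma(y)=\int H_\gamma F(y)$, where $H_\gamma$ is a Hermite polynomial. These moments have generating function $\sum_jc_j\exp(\xi^T\theta_j+\xi^TV_j\xi/2)-1$. So $m_\gamma$ is a polynomial, homogeneous of degree $|\gamma|$ when $c,\theta,V$ are given degrees $0,1,2$. By Hilbert's basis theorem, used for moments by Belkin and Sinha (2010), there is a $k_0$ such that
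$$m_\gamma=\sum_{|\gamma'|\le k_0}R_{\gamma\gamma'}m_{\gamma'}\qquad(|\gamma|>k_0).\tag{2.1}$$
The polynomials $R_{\gamma\gamma'}$ may be taken homogeneous of positive degree, so they vanish at $y^*$.

Near $y^*$, $F$ is an analytic map into the Hilbert space with norm $\|\cdot\|$. Each of the two distances is a semialgebraic function of a Gram matrix with analytic entries. For $\epsilon>0$, the set where one of them exceeds $\epsilon\|F\|$ is therefore semianalytic. Suppose it accumulates at $y^*$. The curve selection lemma (Łojasiewicz, 1965) gives an analytic curve $y(t)$ with $y(0)=y^*$ that lies in this set for small $t>0$.

Write $F(y(t))=t^kF_k+O(t^{k+1})$, with $F_k\ne0$ and $k\ge1$. The function $(t/k)\,dF/dt$ lies in $T(y(t))$ and differs from $F$ by $O(t^{k+1})$. By (2.1), $\int H_\gamma F_k=0$ for $|\gamma|>k_0$. Since $F_k/\phi\in L^2(\phi)$, it is a polynomial of degree at most $k_0$. Both distances are thus $O(t^{k+1})$, a contradiction. □

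The last lemma is a standard two-sided version of the counting argument in Chen, Tan and Zhang (2008).

**Lemma 3.** *Let $d=1$. With probability tending to one, every bounded, nonnegative, unimodal function $g$ satisfies*
$$|P_ng-P_0g|\le C\{(n^{-1}\|g\|_\infty P_0g\,\log n)^{1/2}+n^{-1}\|g\|_\infty\log n\}.$$

*Proof.* Bernstein's inequality and a union bound give this for indicators of intervals whose endpoints are $i/n$-quantiles of $P_0$. Every interval lies between two such intervals whose probabilities differ by at most $2/n$. For general $g$, integrate over the intervals $\{g>t\}$ and use the Cauchy–Schwarz inequality. □

**3. Strong Consistency of the EM Iterates.** We first reduce consistency to a question about the fixed points of $M$. We then treat $p_0=1$ before the general case.

**3.1 Conditions on the penalty.** In this section, $0\le a_n=o(n)$ and $S_n$ is positive definite and almost surely bounded. Ordinary EM is included.

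We call EM *strongly consistent from* $U\subset\Gamma$ if, almost surely, $K(M_n^{t_n}G_n)\to0$ for all sequences $G_n\in U$ and $t_n\to\infty$. The initial values and the numbers of iterations may thus depend on the data in any way. By Lemma 1 and identifiability (Yakowitz and Spragins, 1968), the fitted mixing distribution then converges weakly to the true one.

**Lemma 4.** *Let $0<\epsilon_0\le\infty$, and suppose $M$ has no fixed point with $0<K(G)\le\epsilon_0$. Then EM is strongly consistent from $\{K\le\epsilon_0\}$, and $K(M^tG)\to0$ on this set.*

*Proof.* Fix $0<\epsilon<\epsilon_0/2$. On the compact set $\{G\in\Gamma_0:\epsilon\le K(G)\le\epsilon_0\}$, we have $K-K\circ M\ge2\gamma$ for some $0<\gamma\le\epsilon$. Let $G^{(t)}$ be the sample iterates, and put $H_t=MG^{(t-1)}\in\Gamma_0$. By Lemma 1, for large $n$, all $t\ge1$ and all initial values,
$$|K(G^{(t)})-K(H_t)|\le\gamma,\qquad |K(H_{t+1})-K(MH_t)|\le\gamma .$$
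Now $K(H_1)\le\epsilon_0$. While $K(H_t)\ge\epsilon$, it falls by at least $\gamma$ at each step. If $K(H_t)<\epsilon$, then $K(H_{t+1})<2\epsilon$. Hence $K(G^{(t)})\le3\epsilon$ for all $t\ge2+\gamma^{-1}\max_{\Gamma_0}K$. The same argument applies to the population iterates. □

**3.2 Consistency from every initial value when $p_0=1$.** Define $\mathcal I(f,g)=P_0|\nabla\log f-\nabla\log g|^2$. The following identity holds for every $p_0$.

**Theorem 1.** *If $MG=G$, then for every normal density $\varphi$,*
$$\mathcal I(f_0,\varphi)=\mathcal I(f_0,f_G)+\mathcal I(f_G,\varphi).$$

*Proof.* Write $f=f_G$. The equation $MG=G$ says that
$$\int(f_0/f-1)\,Qg_j=0\quad\text{for all }j\text{ and all }Q\text{ of degree at most two.}\tag{3.1}$$
Let $\xi=\nabla\log f-\nabla\log\varphi$. Since $\nabla\log\varphi$ is affine,
$$\operatorname{div}(f\xi)=\sum_j\{\Delta g_j-\operatorname{div}(g_j\nabla\log\varphi)\}$$
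is a sum of terms $Qg_j$ as in (3.1), and its integral is zero. Therefore
$$0=P_0\{\operatorname{div}(f\xi)/f\}=P_0(\operatorname{div}\xi+\xi^T\nabla\log f)=P_0\{\xi^T(\nabla\log f-\nabla\log f_0)\}.$$
The integration by parts is valid because $\xi$ and its derivatives grow polynomially. This orthogonality gives the identity. □

The proof perturbs $f$ by heat flow and affine maps, both of which preserve the model. The link between heat flow and Fisher divergence is de Bruijn's identity; see Lyu (2009). Xu, Fazel and Du (2024) use a Stein-type identity for the means.

If $p_0=1$, taking $\varphi=f_0$ shows that every fixed point has $f_G=f_0$. Lemma 4 gives the following.

**Corollary 1.** *If $f_0$ is normal, then for every $p$ and $d$, EM is strongly consistent from all of $\Gamma$, and $K(M^tG)\to0$ for every $G$.*

**3.3 Consistency near the truth when $p\ge p_0$.** When $p>p_0$, the set $\{K\le\epsilon_0\}$ contains merging components. It also contains small components with arbitrary means and nearly singular covariances. Neither kind creates a false fixed point.

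**Theorem 2.** *For every $d$, $p$ and $\eta>0$ there is an $\epsilon_0>0$ with the following property. Suppose $p_0\le p$, all $\alpha_l\ge\eta$, and $\|\psi_l-\psi_{l'}\|_1\ge\eta$ for $l\ne l'$. Then $M$ has no fixed point with $0<K(G)\le\epsilon_0$, and EM is strongly consistent from $\{K\le\epsilon_0\}$.*

*Proof.* Suppose there are sequences of such $f_0$ and of fixed points $G$ with $0<K(G)\to0$. Write $f=f_G$, so that $\|f-f_0\|_1\to0$. We discard components of weight zero and pass to subsequences freely.

*Step 1.* By *frame $l$* we mean affine coordinates in which $\psi_l=\phi$. In a given frame, a sequence of normal densities either converges to a normal density or has parameters leaving every compact set. In the second case its Hellinger affinity with $\phi$ tends to zero, so it tends to zero in measure on bounded sets.

Nonzero polynomial multiples of distinct normal densities are linearly independent. To see this, restrict them to a generic line and compare their growth.

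Let $J_l$ index the fitted components that converge to $\phi$ in frame $l$. These sets are disjoint. Taking the limit in measure of $f-f_0$ in frame $l$ gives $\sum_{j\in J_l}\pi_j-\alpha_l\to0$. Put $F_l=\sum_{j\in J_l}g_j-\alpha_l\psi_l$, and let $J_0$ index the remaining components. Then
$$f-f_0=\sum_lF_l+\sum_{j\in J_0}g_j.\tag{3.2}$$
Let $\|\cdot\|_l$ be the norm of Lemma 2 in frame $l$, which dominates the $L^1$ norm. Put $\delta=\max_l\|F_l\|_l$.

*Step 2.* By Lemma 2, $f-f_0=h+\sum_lE_l$, where $h$ is a sum of terms $Qg_j$ as in (3.1) and $\|E_l\|_l=o(\delta)$. Some component in $J_l$ has weight bounded below, so $f\ge c\,\phi(\cdot;0,\frac34I)$ in frame $l$. Hence $\chi^2=\int(f-f_0)^2/f$ is finite. By (3.1) and the Cauchy–Schwarz inequality,
$$\chi^2=\sum_l\int(1-f_0/f)E_l\le C\chi\sum_l\|E_l\|_l .$$
Thus $0<\|f-f_0\|_1\le\chi=o(\delta)$.

*Step 3.* Integrating (3.2) gives $\sum_{j\in J_0}\pi_j=O(\delta)$. By Lemma 2, $F_l/\delta=Q_l\psi_l+o(1)$ in $\|\cdot\|_l$, where $Q_l$ is a fixed polynomial in frame $l$. Choose $l$ with $\|F_l\|_l=\delta$, so that $Q_l\ne0$. Divide (3.2) by $\delta$ and take limits in measure in frame $l$.

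The left side tends to zero, and $F_l/\delta$ tends to $Q_l\phi$. Every other term tends either to zero or to a polynomial multiple of a normal density different from $\phi$. For the terms $Q_{l'}\psi_{l'}$, we use the fact that they are bounded by a constant times $\psi_{l'}$ with its covariance doubled. This contradicts linear independence. The second assertion follows from Lemma 4. □

**3.4 Consistency for separated mixtures.** We now combine the two results. The initial value need not have small divergence, and no component is pruned or merged.

**Theorem 3.** *For every $d$, $p$ and $0<\eta<1$ there is an $R$ with the following property. Suppose $p_0\le p$, all $\alpha_l\ge\eta$, the true covariances have eigenvalues in $[\eta,1/\eta]$, and the true means are at least $R$ apart. Let $U$ consist of the $G$ that satisfy the same bounds on weights and eigenvalues, and in which every $\theta_j$ is within $1/\eta$ of some $\mu_l$ and every $\mu_l$ is within $1/\eta$ of some $\theta_j$. Then EM is strongly consistent from $U$.*

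*Proof.* For large $R$, Theorem 2 applies with an $\epsilon_0$ that does not depend on $R$. Since $U$ is compact, by Lemma 1 it suffices to show that each $G\in U$ has $K(M^tG)<\epsilon_0$ for some $t$.

Suppose this fails along a sequence with $R\to\infty$. Let $J_l$ index the components that start near $\mu_l$. Along a subsequence, after translation by $-\mu_l$, these components converge, as do $\alpha_l$ and $\psi_l$. Normalize the limiting components to a mixture $G_l$. Let $M_{[l]}$ and $K_{[l]}$ be the population map and the divergence for the limiting normal density $\psi_l$.

We claim that, for each $t\ge1$, the translated components of $M^tG$ in $J_l$ converge to $\alpha_l$ times those of $M_{[l]}^tG_l$. Suppose that at the preceding step all translated components converge, with positive weights. Let $j\in J_l$, $l'\ne l$ and $L=|\mu_l-\mu_{l'}|$. Comparison with a component in $J_{l'}$ gives $w_j\le Ce^{-cL^2}$ on a ball of radius $cL$ about $\mu_{l'}$. The density $\psi_{l'}$ has Gaussian tails outside that ball. So its contribution to the moments of $w_j$ about $\mu_l$ tends to zero. Under $\psi_l$, the function $w_j$ converges to its counterpart for $G_l$. The claim follows by induction.

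By the log-sum inequality, $\limsup K(M^tG)\le\sum_l\alpha_lK_{[l]}(M_{[l]}^tG_l)$. Corollary 1 makes this less than $\epsilon_0$ for large $t$, a contradiction. □

For example, let $\eta\le1/p$ and start from equal weights, identity covariances and means $X_1,\dots,X_p$. By a union bound and Chebyshev's inequality, this initial value lies in $U$ with probability at least $1-p_0(1-\min_l\alpha_l)^p-pd\eta$.

**4. Collapse of the EM Iterates.** From now on $d=1$, $p\ge2$ and $v_j=\sigma_j^2$. By affine equivariance we take $f_0$ to have mean zero and variance one. Its best normal fit is then $\phi$. Let $s_-$ and $s_+$ be the smallest and largest standard deviations of its components.

**4.1 Conditions on the true distribution.** Put $r=f_0/\phi$ and, for $v\le1/4$,
$$u(\theta,v)=\int\phi(x;\theta,v)r(x)\,dx,\qquad u(\theta,0)=r(\theta),\qquad D_k=\partial_\theta^k\log u .$$
Thus $u-1$ is the gradient function of Lindsay (1995) at the normal fit. It solves the heat equation $2u_v=u_{\theta\theta}$.

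The function $u$ is a finite sum of terms $e^{q(\theta,v)}$, where $q$ is quadratic in $\theta$, smooth in $v\in[0,1/4]$, and satisfies $q_{\theta\theta}\ge-1/(s_-^2+v)$. Consequently
$$D_2\ge-1/(s_-^2+v),\qquad |\partial_\theta^i\partial_v^k\log u|\le C(1+|\theta|)^{i+2k}\quad(i+k\ge1).\tag{4.1}$$

A closed bounded interval or half-line $I$ is a *trap of height* $b\in(0,1/8]$ if the following hold on $I\times[0,b]$:

C1. $\sup u<\lambda^2$, where $\lambda=s_-^2/(s_-^2+b)$.

C2. $D_2\le-\kappa$ for some $\kappa>0$.

C3. At each finite endpoint of $I$, $D_1$ is nonzero and points into $I$.

By continuity, every local maximum of $r$ with $r<1$ and $r''<0$ lies in a trap. Conversely, $r$ has a unique maximum $x^*$ in each trap, and it is interior.

By the *penalized case* we now mean that $n^{-1}\le a_n\le n^{1/2}$ and $S_n\to S\in(0,b)$ in probability. We name two outcomes.

- A run *collapses* if, at some iteration, all components but one have total weight below $n^{-2}$, and one of these has $\sigma_j\le C_1n^{-1}\log n$. The constant $C_1$ depends only on $f_0$, the traps and $p$.
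- A run *reduces to one component* if all weights but one tend to zero as $t\to\infty$.

Let $E_n$ be the event on which Lemma 3 holds, $|P_nx|+|P_nx^2-1|\le n^{-1/3}$ and, in the penalized case, $S/2\le S_n\le b$. Its probability tends to one.

Write $\bar v_j$ for the unpenalized variance update. The penalized update lies between $\bar v_j$ and $S_n$. In both cases,
$$\sum_j\pi_j'=1,\qquad\sum_j\pi_j'\theta_j'=P_nx,\qquad\sum_j\pi_j'(\theta_j'^2+\bar v_j)=P_nx^2.\tag{4.2}$$

**4.2 The motion of small components.** Let $h_{\theta,v}=\phi(\cdot;\theta,v)/\phi$, so that $u=P_0h_{\theta,v}$. Completing the square gives
$$h_{\theta,v}(x)=v^{-1/2}\exp\Big\{\frac{\theta^2}{2(1-v)}-\frac{1-v}{2v}\Big(x-\frac{\theta}{1-v}\Big)^2\Big\}.\tag{4.3}$$
Given numbers $A_j\ge1$ for $j\ge2$, with maximum $A$, define
$$N=n\inf_{|\theta|\le A+1,\ 0<v\le1/4}\frac{u(\theta,v)}{\sqrt v\,\|h_{\theta,v}\|_\infty},\qquad m=|\theta_1|+|v_1-1|+\sum_{j\ge2}\pi_jv_j^{-1/2}e^{A_j^2},$$
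$$\delta_j=\{\log n/(N\sqrt{v_j})\}^{1/2},\qquad\omega_j=A^6(m+\delta_j).$$
By (4.3), the ratio in the definition of $N$ is at least
$$c\,\phi\{\theta/(1-v);\ \mu,\ s_+^2+v/(1-v)\},\tag{4.4}$$
where $\mu$ is the mean of a widest true component. In particular, $N\ge cn$ when $A$ is bounded.

**Lemma 5.** *Suppose $|\theta_k|\le A_k$ and $v_k\le1/8$ for all $k\ge2$. On $E_n$, if $j\ge2$ and $\omega_j$ is below a small constant, then*
$$\pi_j'=\pi_ju\{1+O(\omega_j)\},\quad\theta_j'=\theta_j+v_jD_1+O(\omega_j\sqrt{v_j}),\quad\bar v_j=v_j\{1+v_jD_2+O(\omega_j)\}.$$
*Here $u$, $D_1$ and $D_2$ are evaluated at $(\theta_j,v_j)$, and the constants depend only on $f_0$ and $p$.*

*Proof.* The function $\log(\phi/g_1)$ is a quadratic with coefficients $O(m)$. Absorbing it into the exponent of $g_j$ gives $g_j/g_1=\pi_jc_jh_{\theta,v}$, where
$$c_j=1+O(mA^2),\qquad\theta=\theta_j+O(mAv_j),\qquad v=v_j+O(mv_j^2).$$
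The same holds for every $k\ge2$, so (4.3) gives $\sum_{k\ge2}g_k/g_1\le Cm$ on the whole line. Thus, with $h=h_{\theta,v}$, we have $w_j=\pi_j\{1+O(mA^2)\}h$ uniformly in $x$.

Put $z=(x-\theta)/\sqrt v$. Differentiating $u$ gives, at $(\theta,v)$,
$$P_0h=u,\qquad P_0(hz)=u\sqrt vD_1,\qquad P_0(hz^2)=u(1+vD_2+vD_1^2).$$
For $k\le2$, we have $P_0(h|z|^k)\le CA^2u$ by (4.1), and $\|hz^k\|_\infty\le CA^2\|h\|_\infty$ by (4.3). The restrictions of $h|z|^k$ to $z\ge0$ and to $z<0$ are log-concave. Lemma 3 therefore yields
$$\frac{P_n(w_jz^k)}{\pi_ju}=\frac{P_0(hz^k)}{u}+O(A^2\delta_j+A^4m),\qquad k=0,1,2.$$
Taking ratios shows that the weighted mean and variance of $z$ are $\sqrt vD_1+O(\omega_j)$ and $1+vD_2+O(\omega_j)$. Finally, by (4.1), replacing $(\theta,v)$ by $(\theta_j,v_j)$ changes $\log u$, $D_1$ and $D_2$ by $O(mA^4)$. □

At small variances, sampling noise dominates the drift in Lemma 5. The next lemma shows that the noise creates no stable resting place.

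Let $\hat\phi$ be the normal density with the sample mean and the sample variance $\hat v$. Let $\Psi(\theta,v)$ be the mean and variance of the distribution with masses proportional to $\phi(X_i;\theta,v)/\hat\phi(X_i)$. This is the unpenalized update of a component of infinitesimal weight. A run *stalls* if all components but one have weights tending to zero and parameters converging to fixed points of $\Psi$ with $0<v<\hat v$.

**Lemma 6.** *Let $a_n=0$ and $n\ge9$. For almost every sample, the fixed points of $\Psi$ with $0<v<\hat v$ are isolated, and the initial values from which the run stalls have Lebesgue measure zero.*

*Proof.* Standardize the sample, so that $\hat\phi=\phi$. It then has distinct coordinates and a density on the sphere $\mathbb S=\{\sum x_i=0,\ \sum x_i^2=n\}$. A fixed point at which the weighted distribution has zero skewness solves
$$\sum_ih_{\theta,v}(x_i)H_k\{(x_i-\theta)/\sqrt v\}=0,\qquad k=1,2,3.$$
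Suppose the derivative of these equations along $\mathbb S$ has rank less than three. Then there is a nonzero $Q$ of degree at most three such that $(Qh_{\theta,v})'$ agrees with an affine function at every $x_i$. But $(Qh_{\theta,v})'''$ has at most six zeros, so Rolle's theorem allows at most eight such points. The rank is therefore three. With only two further unknowns $(\theta,v)$, the solutions form a manifold of dimension $\dim\mathbb S-1$, whose projection to $\mathbb S$ is null.

We may thus assume that every fixed point has skewness $\gamma\ne0$. Put $z=(x-\theta)/\sqrt v$. In natural parameters, the derivative of $\Psi$ at a fixed point is the weighted covariance matrix $B$ of $(z,(z^2-1)/\sqrt2)$. This matrix is positive definite, $B_{11}=1$, and $\det(B-I)=-\gamma^2/2<0$. So the fixed point is isolated, and one eigenvalue exceeds one.

After one step, the iterates lie on the manifold defined by (4.2). It is convex in moment coordinates, hence connected, and components $2,\dots,p$ parametrize it. In the coordinates $(\pi_j,\theta_j,v_j)_{j\ge2}$, the map $M_n$ extends analytically across $\pi_2=\dots=\pi_p=0$. At the limit of a stalling run its derivative is block triangular, with diagonal blocks $P_nh_{\theta_j,v_j}>0$ and $D\Psi(\theta_j,v_j)$. So it is a local diffeomorphism there, with an expanding direction.

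By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose orbits stay near such a limit lie on a submanifold of positive codimension. There are countably many such limits. Moreover, $M_n$ is analytic and has full rank somewhere, both as a map of the manifold to itself and as a map into it from the interior of $\Gamma$. Preimages of null sets are therefore null, and the conclusion follows. This last argument follows Lee et al. (2016). □

**4.3 Collapse from fixed initial values.** Fix one or two traps of height $b$. For $j\ge2$, let $I_j$ be the intersection of one of them with $[-A_j,A_j]$. By C2, there is an $A_0\ge1$ such that each $I_j$ is a trap, with uniform constants, whenever $A_j\ge A_0$. Let $v_*$ be the smallest of the initial variances $v_2,\dots,v_p$ and, in the penalized case, $S_n$.

**Lemma 7.** *There is an $\epsilon_1>0$ with the following property. Fix $c>0$, and suppose $A_0\le A_j\le c^{-1}\sqrt{\log n}$ and $N\ge n^c$. Suppose the initial value has positive weights, $(\theta_j,v_j)\in I_j\times(0,b]$ for $j\ge2$, $v_*\ge c/\log n$, and*
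$$A^6\Big\{|\theta_1|+|v_1-1|+v_*^{-1/2}\sum_{j\ge2}\pi_je^{A_j^2}\Big\}\le\epsilon_1v_*.\tag{4.5}$$
*Then for large $n$, almost surely on $E_n$, the penalized run reduces to one component, and the unpenalized run either collapses or stalls.*

*Proof. Step 1.* Choose $\lambda_1<\lambda$ with $\sup u<\lambda_1^2$ on the traps, and put $t_0=\lceil\exp\sqrt{\log n}\rceil$. We show by induction that, as long as all variances exceed $t_0^{-2}$,
$$(\theta_j^{(t)},v_j^{(t)})\in I_j\times(0,b],\qquad\pi_j^{(t)}\le\lambda_1^{2t}\pi_j^{(0)},\qquad v_j^{(t)}\ge\lambda_1^tv_*\qquad(j\ge2).\tag{4.6}$$
At time $t$, (4.2), (4.5) and (4.6) give $A^6m\le C\epsilon_1\lambda_1^{3t/2}v_*+CA^6n^{-1/3}$. Hence $\omega_j\le\{C\epsilon_1+o(1)\}v_j$. For small $\epsilon_1$, Lemma 5, (4.1), C1 and C2 imply
$$\pi_j'\le\lambda_1^2\pi_j,\qquad\bar v_j\ge\lambda_1v_j,\qquad\kappa/2\le1/\bar v_j-1/v_j\le C.\tag{4.7}$$
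The map $\theta\mapsto\theta+vD_1$ is increasing by (4.1). By C3 it moves each endpoint of $I_j$ inward by at least a constant times $v$, which exceeds the error in Lemma 5. Thus $\theta_j'\in I_j$, completing the induction.

In the penalized case, (4.7) gives $1/v_j^{(t)}\le C(t+\log n)$. For $t\ge C\log n$ we have $n\pi_j^{(t)}\le2a_n$, and then $v_j^{(t)}\ge S_n/2$. The variances therefore stay above a constant times $1/\log n$. So (4.6) holds for all $t$, and the run reduces to one component.

*Step 2.* Let $a_n=0$. By (4.7), the induction continues up to time $t_0$, with
$$\{C(t+\log n)\}^{-1}\le v_j^{(t)}\le C/t .$$
Let $x^*$ maximize $r$ on $I_j$. Since $D_1(x^*,v)=O(v)$, Lemma 5 and C2 give
$$|\theta_j'-x^*|\le(1-\kappa v_j)|\theta_j-x^*|+Cv_j^{3/2}.$$
Iterating from time $\lceil\log n\rceil$ shows that $|\theta_j^{(t_0)}-x^*|\le CA(t_0/\log n)^{-1/C}+C(\log n)^{-1/2}$. Hence $\xi_t=(\theta_j^{(t)},v_j^{(t)})$ satisfies $\xi_{t_0}\to(x^*,0)$.

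*Step 3.* By the heat equation, $u_v<0$ near $(x^*,0)$. This point is therefore a strict local maximum of $u$ on $v\ge0$. Take half-discs about it of small radii $\epsilon$ and $2\epsilon$. For some $\gamma>0$, we have $\log u\le\log r(x^*)-4\gamma$ on the closed half-annulus between them.

From now on use Lemma 5 with all $A_j=A_0$, so that $N\ge n/C$. Let $\tau$ be the first time after $t_0$ at which some $\sigma_j\le C_1n^{-1}\log n$. We show by induction that, for $t_0\le t\le\tau$, each component $j\ge2$ stays in its inner half-disc and has weight at most $\lambda_1^{2t}$.

Under this hypothesis $m=o(1)$, and a large $C_1$ makes $\omega_j$ as small as we please. By Lemma 5, a step taken before time $\tau$ multiplies the weight by at most $\lambda_1^2$. It reduces $\sigma_j$ by at most half, and its length is at most $C(\epsilon^2+\omega_j)<\epsilon$. So the next point lies in the outer half-disc, and Lemma 5 applies there too.

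At all these times, put $R_t=\pi_j^{(t+1)}/\pi_j^{(t)}=P_n\{\phi(\cdot;\xi_t)/f_{G^{(t)}}\}$. For large $C_1$,
$$|\log R_t-\log u(\xi_t)|\le\gamma.\tag{4.8}$$
By (4.2), (4.3) and $\max X_i^2\le2n$, we also have $|\log(f_{G^{(t)}}/\hat\phi)|\le Cn\lambda_1^{2t}$ at every observation. Apply Jensen's inequality under the distribution with masses proportional to $w_j(X_i)$. This gives
$$\log R_{t+1}\ge\log R_t+k_t-Cn\lambda_1^{2t},\tag{4.9}$$
where $k_t=\int\phi(x;\xi_{t+1})\log\{\phi(x;\xi_{t+1})/\phi(x;\xi_t)\}\,dx\ge0$.

The errors in (4.9) sum to $o(1)$ over $t\ge t_0$. By (4.8) and Step 2, $\log u(\xi_{t+1})\ge\log r(x^*)-2\gamma-o(1)$. Thus $\xi_{t+1}$ is not in the half-annulus, and the induction is complete.

If $\tau<\infty$, the run collapses, because $p\lambda_1^{2t_0}<n^{-2}$. If $\tau=\infty$, then $\xi_t$ stays in a compact subset of $v>0$, and (4.9) gives $\sum k_t<\infty$. Its increments tend to zero, so its limit points form a connected set. Since $f_{G^{(t)}}\to\hat\phi$ on the sample, they are fixed points of $\Psi$. These are isolated by Lemma 6, so $\xi_t$ converges and the run stalls. □

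**Theorem 4.** *Suppose $f_0$ has a trap of height $b$, and let $p\ge2$. There is a nonempty open set $U$ of initial values, not depending on $n$, with the following property. If the initial value is drawn from a density on $U$, independently of the data, then with probability tending to one the unpenalized run collapses. In the penalized case, with probability tending to one the run reduces to one component.*

*Proof.* Take all $A_j=A_0$. Define $U$ by $|\theta_1|+|v_1-1|<\epsilon$ and, for $j\ge2$, by $\theta_j\in\operatorname{int}I_j$, $b/2<v_j<b$ and $0<\pi_j<\epsilon$. For small $\epsilon$, Lemma 7 applies. Lemma 6 excludes stalling. □

With $P_0$ in place of $P_n$, Step 1 continues forever. Population EM from $U$ thus converges to $\phi$, with the other variances of order $1/t$. By Theorem 1, this is the worst fixed point in Fisher divergence.

**4.4 Collapse from random initial values.** Consider the following initialization. The weights are uniform on the simplex, the means are uniform on $[\min X_i,\max X_i]$, and the variances are uniform on $[\hat v/2,\hat v]$. All are drawn independently given the data.

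**Theorem 5.** *Suppose $f_0$ has traps $(-\infty,x_-]$ and $[x_+,\infty)$ of a common height $b\ge2s_+^2$. Let $p\ge2$, and use the initialization above. With probability tending to one, the unpenalized run collapses. In the penalized case, with probability tending to one the run reduces to one component.*

*Proof.* Note that $s_+^2\le1/16$. Put $\beta=s_+\sqrt{2\log n}$. The sample extremes are $\pm\beta\{1+o_P(1)\}$, and $\hat v\to1$. Up to a vanishing error in total variation, we may therefore take the initial value independent of the data. Its means are $\beta\nu_j$ with $\nu_j$ uniform on $(-1,1)$, and its variances are uniform on $[1/2,1]$. By Lemma 6 and dominated convergence, it suffices to show that, for almost every fixed $(\pi,\nu,v)$, the first iterate satisfies the conditions of Lemma 7 with probability tending to one.

Let $q_j(y)=(y-\nu_j)^2/(2v_j)$. We may assume that the $q_j(0)$ are distinct, with $q_1(0)$ the smallest, and that the $q_j'(0)$ are distinct. Then
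$$\log(w_jf_0)(\beta y)=-\beta^2\Lambda_j(y)+O\{\beta(1+|y|)\},\qquad\Lambda_j(y)=\frac{y^2}{2s_+^2}+\max_k\{q_j(y)-q_k(y)\}.$$
The function $\Lambda_j$ is strongly convex; let $y_j$ be its minimizer. For $j\ge2$ we have $\Lambda_j'(0)=q_j'(0)-q_1'(0)\ne0$, so $y_j\ne0$. Comparison with $y=\nu_j$ gives
$$0<y_j^2\le2s_+^2\Lambda_j(y_j)\le\nu_j^2<1.\tag{4.10}$$

By Laplace's method, $P_0w_j=n^{-2s_+^2\Lambda_j(y_j)+o(1)}$. The distribution with density proportional to $w_jf_0$ has mean $\beta\{y_j+o(1)\}$. Outside the window $|x-\beta y_j|\le\beta|y_j|/2$, its mass and its second moment are $O(n^{-c})$.

On this window, $(\log f_0)''=-s_+^{-2}+o(1)$ and $(\log w_j)''\le1$. A density on an interval with $(\log g)''\le-a$ has variance at most $1/a$ (Brascamp and Lieb, 1976). The variance here is therefore at most $16s_+^2/15+o(1)<b$. Also $|(\log w_jf_0)'|\le C\beta$ on the window. So the normalized density there is at most $C\beta$, and the variance is at least $c/\beta^2$.

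By (4.10), $nP_0w_j\ge n^c$. Chebyshev's inequality then shows that the sample weight has relative error $O_P(n^{-c})$, and that the weighted sample mean and variance have errors $O_P(n^{-c})$.

Take $A_j=|\theta_j^{(1)}|$. With probability tending to one, $(\theta_j^{(1)},v_j^{(1)})\in I_j\times[c/\log n,b]$ for $j\ge2$. By (4.10), $\pi_j^{(1)}\le e^{-7A_j^2}$. Together with (4.2), this makes the left side of (4.5) $O(n^{-c})$.

It remains to bound $N$. For $v\le1/4$ we have $(1-v)^2s_+^2+v(1-v)\ge s_+^2$. Thus (4.4) gives $N\ge cn\exp\{-A^2/(2s_+^2)-CA\}$. By (4.10), this exceeds a positive power of $n$. □

**4.5 An example.** Take the mixture with common variance $s^2$ and
$$\text{means }\ (-3,\ -\tfrac12,\ 2,\ 4),\qquad\text{weights }\ \big(s^2,\ \tfrac45(1-2s^2),\ \tfrac15(1-2s^2),\ s^2\big),$$
and standardize it. As $s\to0$, the standardization tends to the identity. Let $b=2s_+^2$, so that $\lambda=1/3$. Here
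$$u(\theta,v)=\sum_lc_l\,\phi(\theta;m_l,V),\qquad m_l=\frac{\mu_l}{1-s_+^2},\qquad V=v+\frac{s_+^2}{1-s_+^2},$$
with $c_l$ of the same order as $\alpha_l$.

On $[7/2,\infty)\times[0,b]$, the first three terms are at most $Cs^{-2}e^{-c/s^2}$ times the last. Uniformly on this set,
$$u=O(s),\qquad VD_1=4-\theta+o(1),\qquad VD_2=-1+o(1).$$
So $[7/2,\infty)$ is a trap for small $s$. The same argument applies to $(-\infty,-5/2]$.

Both quartiles lie within the second component, less than $2.1s_+$ apart. The variance of the observations between them therefore converges to some $S\in(0,b)$, and Theorem 5 covers the penalty P0.

Splitting the second component into nearby components of the same variance gives examples of every order $p_0\ge4$. Deleting the first component gives an example for Theorem 4 with $p_0=3$.

**Corollary 2.** *For every $p_0\ge4$ there is a univariate normal mixture of order $p_0$ for which the following holds for every fixed $p\ge p_0$ and any fixed number of restarts from the initialization of Section 4.4. With probability tending to one, every unpenalized run collapses, and every run with penalty P0 converges to a single normal distribution.*

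For the same mixture, the global maximizer under P0 is strongly consistent by Chen, Tan and Zhang (2008).

**5. Concluding Remarks.** The heat equation lies behind both halves of this paper. It supplies the direction that rules out false fixed points for normal data. It also leaves a small component in a trap with no stable positive variance. A penalty stops that variance from shrinking, but it need not return the component to use.

Several questions remain. The arguments of Section 3 use compactness, so they give no rate and no explicit $\epsilon_0$ or $R$. They also allow components of negligible weight to collapse. The convergence in Theorem 5 may be slow, since it relies on a data range of order $\sqrt{\log n}$. Our analysis of the unpenalized run stops at the scale $n^{-1}\log n$. We expect the component then to settle on a single observation, but have not proved it. Finally, our counterexamples have $p_0\ge3$, and we have not determined the behavior from arbitrary initial values when $p_0=2$.
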